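# FILTERING VARIATIONAL INFERENCE REDUCES PAIRWISE MARKOV MODELS TO RECURRENT NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pairwise Markov Models (PMMs) extend Recurrent Neural Networks (RNNs) by making the latent state random. They are often trained with a variational distribution which reads no future observation. We determine how much of their modelling power survives this choice. We first study Gaussian data with $\nu$ latent dimensions. With $M$ latent states, the best likelihood is within $\exp(-\Theta(M^{1/\nu}))$ of the optimum, whereas the best filtering Evidence Lower Bound (ELBO) stays at distance $\Theta(M^{-2/\nu})$. We also obtain the trade-off between states and look-ahead, up to a logarithmic factor. Our main result concerns general data with a stable and compact filter. Whatever filtering ELBO an $M$-state PMM attains, a deterministic RNN with $M+K$ states matches its excess loss up to a factor $1+\eta$, where $K$ depends only on $\eta$ and on the data. Finally, we show that the trained PMM overestimates the entropy rate.

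***Index Terms*—** Pairwise Markov Models; Variational Inference; Recurrent Neural Networks; Modelling power; Finite-state prediction.

## 1. INTRODUCTION

Let $(x_t)_{t\in\mathbb Z}$ be a stationary process in $\mathbb R^d$ with law $P$, such that $x_1$ has a density given the past $x_{\le0}$. We write $x_{a:b}=(x_a,\dots,x_b)$. The Hellinger distance $H(f,f')=\|\sqrt f-\sqrt{f'}\|_2$ and the Kullback–Leibler divergence satisfy $H^2\le \mathrm{KL}$. Positive constants $c,C$ depend only on $P$ and may change from line to line. A term $O(1)$ stays bounded when the horizon $T$ grows.

### 1.1. Modelling power and variational training

Morales and Petetin [1] proposed the PMM [2] as a generative model containing the Hidden Markov Model (HMM), the RNN and the stochastic RNN. They make two separate points. First, a richer latent structure represents more distributions. This is measured in the linear and Gaussian case, as in [3, 4]. Second, the model can be trained with a *filtering* variational distribution $q(h_t|h_{t-1},x_{0:t})$, as in [5, 6]. We ask whether the second point is compatible with the first.

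Bayer et al. [7] identified the gap which appears when $q$ ignores future observations, and showed that it changes the optimal model. Inconsistency of variational estimators in state-space models is studied in [8]. These results do not say which ELBO can be reached when the whole model is free to adapt to the restriction. Lai et al. [9] found experimentally, with other variational families, that stochastic models do not outperform RNNs.

It is also known that a random generator can be smaller than a deterministic predictor [10], that quantizing predictive states gives polynomial upper bounds on the size of predictors [11], and that randomization can save an arbitrary amount of memory in hypothesis testing [12]. These works do not involve a variational criterion.

### 1.2. Models and criteria

We measure a model by its number $M$ of latent states, and allow arbitrary measurable transitions.

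#### 1.2.1. PMM

The pair $z_t=(h_t,x_t)$, with $h_t\in\{1,\dots,M\}$, is a homogeneous Markov chain. We factorize its transition as

$$p(z_{t+1}|z_t)=p(x_{t+1}|z_t)\,\kappa(h_{t+1}|z_t,x_{t+1}).\tag{1}$$

#### 1.2.2. RNN

We call RNN a PMM in which $h_0$ is fixed and $h_{t+1}$ is a function of $(z_t,x_{t+1})$. It keeps the direct connections from $x_t$ which are present in (1), and its likelihood is explicit. The best excess loss of an RNN with $M$ states is

$$R(M)=\inf_p\limsup_{T\to\infty}\frac1T\,\mathbb E\log\frac{P(x_{1:T}|x_{\le0})}{p(x_{1:T}|x_0)}.\tag{2}$$

#### 1.2.3. Variational distributions

An *encoder with look-ahead* $\ell$ is a distribution $q=\prod_{t=0}^Tq_t(h_t|h_{0:t-1},x_{0:\min(t+\ell,T)})$. Its memory is not restricted. Let $Q$ be the joint law of the data and of the output of the encoder. The expected amount by which the ELBO, given $x_0$, falls short of the true log-likelihood is the divergence

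$$\Delta_T(p,q)=\mathbb E_Q\log\frac{P(x_{1:T}|x_{\le0})\,q(h_{0:T}|x_{0:T})}{p(h_{0:T},x_{1:T}|x_0)}.\tag{3}$$

Optimizing over all PMMs with $M$ states and all such encoders, we set

$$G_\ell(M)=\inf_p\liminf_{T\to\infty}\inf_q\frac{\Delta_T(p,q)}T.\tag{4}$$

The case $\ell=0$ contains the method of [1], and $\ell=\infty$ is maximum likelihood. An RNN is its own encoder, so $G_\infty\le G_\ell\le G_0\le R$.

### 1.3. Scope of the paper

Our main result is that the last inequality can essentially be reversed:

$$R(M+K)\le(1+\eta)\,G_0(M)\qquad\text{for all }M,\tag{5}$$

where $\eta>0$ is arbitrary and $K$ does not depend on $M$.

Section 2 shows what is at stake. For Gaussian data, random latent states give an exponential gain, and we compute the look-ahead needed to retain it. Section 3 proves (5) for a general class of data. Section 4 turns from the value of the ELBO to the trained model itself.

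## 2. MOTIVATION: THE LINEAR AND GAUSSIAN CASE

In this section the data are stationary and satisfy

$$\mu_t=A\mu_{t-1}+Bx_{t-1}+B'x_t,\qquad x_{t+1}=F\mu_t+F'x_t+e_{t+1}.\tag{6}$$

Here $\mu_t\in\mathbb R^\nu$ with $\nu\ge1$, the spectral radius of $A$ is less than one, and $e_{t+1}\sim\mathcal N(0,\mathbf I)$ is independent of $x_{\le t}$. We assume that $(F,A)$ is observable and that $\mathrm{cov}(\mu_0|x_0)$ is nonsingular. After rescaling $x_t$ and deleting redundant coordinates, the steady-state Kalman filter of any stable linear and Gaussian PMM with nonsingular noise has this form, unless $(x_t)$ is itself Markovian.

Let $M_\ell(\varepsilon)$ be the least $M$ such that $G_\ell(M)\le\varepsilon$. With $A^\infty=0$, put

$$\Lambda=\log\frac1\varepsilon,\qquad \Omega=\mathbf I+\frac1\varepsilon(A^\ell)^\top A^\ell,\qquad V=\sqrt{\det\Omega}.\tag{7}$$

**Proposition 1** *For all small $\varepsilon$, uniformly in $\ell\in\{0,1,\dots,\infty\}$,*

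$$c\max(V,\Lambda^\nu)\le M_\ell(\varepsilon)\le CV\Lambda^\nu.\tag{8}$$

*Moreover, for all large $M$,*

$$e^{-CM^{1/\nu}}\le G_\infty(M)\le e^{-cM^{1/\nu}},\qquad cM^{-2/\nu}\le G_0(M)\le R(M)\le CM^{-2/\nu}.\tag{9}$$

Thus accuracy $\varepsilon$ costs about $\log^\nu(1/\varepsilon)$ states for the likelihood and $\varepsilon^{-\nu/2}$ states for the filtering ELBO. To interpolate, let $a_1,\dots,a_\nu$ be the eigenvalues of $A$. The $\ell$-th roots of the singular values of $A^\ell$ converge to the $|a_i|$ [13]. Hence, for $\ell=\lfloor\alpha\Lambda\rfloor$ with $\alpha>0$,

$$\lim_{\varepsilon\to0}\frac{\log M_\ell(\varepsilon)}{\log(1/\varepsilon)}=\sum_{i=1}^\nu\Big(\frac12-\alpha\log\frac1{|a_i|}\Big)_+.\tag{10}$$

Each latent mode stops having a polynomial cost at its own look-ahead threshold.

We prove (8) and the last inequality of (9), which imply the rest.

### 2.1. Lower bounds

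Suppose that $G_\ell(M)\le\varepsilon$. Take $p$, $q$ and a large $T$ with $\Delta_T\le2\varepsilon T$.

*Proof that $M\ge cV$.* We may assume $\ell<\infty$. Apply the chain rule to (3) in the order $x_{1:\ell},h_0,x_{\ell+1},h_1,\dots$ Under $p$, the future after $h_t$ in this order depends only on $(h_t,x_{t:t+\ell})$. Under $Q$, the variables $h_{0:t}$ are independent of $x_{>t+\ell}$ given $x_{\le t+\ell}$. Selecting a block of $\nu$ steps and discarding its latent variables, we find $t$ such that $Y=x_{t+\ell+1:t+\ell+\nu}$ satisfies

$$\mathbb E\,\mathrm{KL}\big(P(Y|x_{\le t+\ell})\,\|\,p(Y|h_t,x_{t:t+\ell})\big)\le C\varepsilon.\tag{11}$$

For a given $x_{t+\ell}$, the laws of $Y$ associated with two values $\mu,\mu'$ of $\mu_{t+\ell}$ satisfy

$$H^2=2-2\exp\Big(-\frac18\sum_{j<\nu}|FA^j(\mu-\mu')|^2\Big).$$

By observability, the sum is at least $c|\mu-\mu'|^2$. Markov's inequality and (11) then show that, with probability at least $1/2$, $\mu_{t+\ell}$ belongs to one of $M$ sets of diameter at most $C\sqrt\varepsilon$ determined by $x_{t:t+\ell}$.

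Given $x_{t:t+\ell}$, the vector $\mu_{t+\ell}-A^\ell\mu_t$ is known. Moreover, $\mu_t$ is Gaussian with precision

$$\mathrm{cov}(\mu_0|x_0)^{-1}+\sum_{j<\ell}(FA^j)^\top FA^j,$$

which lies between $c\mathbf I$ and $C\mathbf I$. If $\sigma_i$ are the singular values of $A^\ell$, each of the $M$ sets therefore has conditional probability at most $C\prod_i\min(1,\sqrt\varepsilon/\sigma_i)\le C/V$. ∎

*Proof that $M\ge c\Lambda^\nu$.* We use a rank argument on characteristic functions, in the spirit of [14]. Discarding all latent variables in (3) gives a time $t$ such that

$$\mathbb E\,\mathrm{KL}\big(P(x_{t+1:t+\nu}|x_{\le t})\,\|\,p(x_{t+1:t+\nu}|x_{0:t})\big)\le C\varepsilon.$$

Fix a value of $x_t$ for which this bound holds conditionally. The second law is a mixture of the $M$ laws $p(\cdot|h,x_t)$. By Pinsker's inequality, the conditional law of $(x_{<t},x_{t+1:t+\nu})$ is within $C\sqrt\varepsilon$, in total variation, of a sum of $M$ product measures.

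Given $x_t$, the cross-covariance of $\mu_t$ and $x_{t+1:t+\nu}$ has rank $\nu$. So these two vectors have centered affine images $U,U'\in\mathbb R^\nu$, with fixed covariances, such that $\mathbb E\,UU'^\top=\mathbf I$. For $j,k\in\{0,\dots,n-1\}^\nu$,

$$\Phi_{jk}=\mathbb E\,e^{i(j\cdot U+k\cdot U')/\sqrt n}=\alpha_j\beta_k\,e^{-j\cdot k/n},\qquad \alpha_j,\beta_k\in[e^{-Cn},1].$$

The last factor is a tensor power of the Vandermonde matrix with nodes $e^{-j/n}$, $0\le j<n$. The coefficients of its Lagrange polynomials are bounded by $(2en)^{n-1}/(j!(n-1-j)!)\le e^{Cn}$. Hence $\|\Phi^{-1}\|\le e^{Cn}$.

On the other hand, $\Phi$ is entrywise within $C\sqrt\varepsilon$ of a matrix of rank at most $M$. For $n=\lfloor c\Lambda\rfloor$ with $c$ small, that matrix must be invertible. So $M\ge n^\nu$. ∎

### 2.2. Upper bounds

A fixed change of coordinates modifies $V$ by a bounded factor. We may therefore assume that

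$$\|A\|\le a<1,\qquad\|F\|^2\le(1-a^2)/2.\tag{12}$$

*Proof that $R(M)\le CM^{-2/\nu}$.* Quantize each coordinate $u$ of a vector $v$ by rounding $u/(1+|u|)$ towards zero to a multiple of $1/n$ and mapping back. The result $[v]$ takes at most $(2n)^\nu$ values, with $|[v]|\le|v|$ and $|[v]-v|\le C(1+|v|)^2/n$.

Let $h_0=0$ and $h_t=[Ah_{t-1}+Bx_{t-1}+B'x_t]$. The fourth moments of $h_t$ are uniformly bounded, so

$$\|h_t-\mu_t\|_{L^2}\le a\|h_{t-1}-\mu_{t-1}\|_{L^2}+C/n.$$

The predictor $\mathcal N(Fh_t+F'x_t,\mathbf I)$ thus has asymptotic excess loss at most $C/n^2$. ∎

*Proof that $M_\ell(\varepsilon)\le CV\Lambda^\nu$.* It suffices to treat finite $\ell$, and to reach accuracy $C\varepsilon$. We discretize one of the classical stochastic realizations of (6), reviewed in [4], with a noise adapted to $\ell$.

**A realization.** Replace $\mu_t$ by $\Omega^{1/2}\mu_t$, and keep the same names for the matrices. Before this change we have $A^\top\Omega A\preceq a^2\Omega$ and $\Omega\succeq\mathbf I$. So (12) still holds after it, and in addition $\|FA^\ell\|^2\le\varepsilon$.

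Let $\Gamma$ be the matrix obtained by stacking $A$ above $F$. The matrices

$$\Sigma_1=\mathbf I-\Gamma\Gamma^\top,\qquad\Sigma_2=\mathbf I-\Gamma^\top\Gamma,\qquad\Sigma_3=\sum_{j\ge0}(A^j)^\top\Sigma_2A^j$$

lie between $c\mathbf I$ and $C\mathbf I$. Write $\varphi_i$ for the density of $\mathcal N(0,\Sigma_i)$, and $\varphi$ for standard Gaussian densities. Consider the PMM with latent variable $w_t\in\mathbb R^\nu$, initial density $\varphi$, and transition

$$f(w',x'|w,x)=\varphi_1(w'-Aw-Bx-B'x',\ x'-Fw-F'x).\tag{13}$$

For the rest of this proof, compute $\mu_t$ and $e_t$ from $x_{0:T}$ by starting (6) at $\mu_0=0$, and set $e_t=0$ for $t>T$. The initialization error decays geometrically, so $\mathbb E\log[P(x_{1:T}|x_{\le0})/\prod_{t=1}^T\varphi(e_t)]\le C$. Define

$$\xi_t=w_t-\mu_t,\qquad\zeta_t=\xi_t-\sum_{j=1}^\ell(FA^{j-1})^\top e_{t+j},$$

$$n_t=\zeta_{t-1}-A^\top\zeta_t,\qquad r_t=(FA^\ell)^\top e_{t+\ell}.$$

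Then $\xi_{t-1}-A^\top\xi_t-F^\top e_t=n_t-r_t$. Factorize in both orders the law of two standard Gaussian vectors with cross-covariance $\Gamma$. This gives

$$\varphi(\xi_{t-1})\,f(w_t,x_t|w_{t-1},x_{t-1})=\varphi(\xi_t)\,\varphi(e_t)\,\varphi_2(n_t-r_t).\tag{14}$$

The encoder draws $\zeta_0\sim\varphi_3$, and then $\zeta_t$ from the density $\varphi_3(\zeta_t)\varphi_2(n_t)/\varphi_3(\zeta_{t-1})$. This density is Gaussian, with mean $\Sigma_3A\Sigma_3^{-1}\zeta_{t-1}$ and covariance between $c\mathbf I$ and $C\mathbf I$. As an encoder of $w_t$, it has look-ahead $\ell$.

**Restriction to a lattice.** Restrict the initial laws, the law of $w'$ given $(w,x,x')$ in (13), and the transitions of the encoder to $\delta\mathbb Z^\nu$, and renormalize them. Call the result $(p_1,q_1)$. Take $\delta=c/\sqrt\Lambda$ with $c$ small.

By Poisson summation, uniformly in the Gaussian mean, each normalizing sum is $\delta^{-\nu}(1+O(\varepsilon))$ and each mean moves by $O(\varepsilon)$. The noises remain uniformly sub-Gaussian. Since $\|A\|\le a$, it follows that $\mathbb E[\zeta_t|x]=O(\varepsilon)$ and that $\zeta_t$ is uniformly sub-Gaussian. Both (14) and the encoder densities telescope, so

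$$\Delta_T(p_1,q_1)\le\sum_{t=1}^T\mathbb E\Big[\frac12r_t^\top\Sigma_2^{-1}r_t-n_t^\top\Sigma_2^{-1}r_t\Big]+C\varepsilon T+O(1)\le C\varepsilon T+O(1).\tag{15}$$

**Truncation.** Keep the lattice points with $|\Omega^{-1/2}w|\le C\sqrt\Lambda$, and merge all others into one state $*$. This leaves $M\le CV\Lambda^\nu$ states. The vector $\Omega^{-1/2}w_t$ is uniformly sub-Gaussian, so we can ensure that $Q(h_t=*)\le\varepsilon^4$.

Let $q$ be the image of $q_1$, which still has look-ahead $\ell$. Let the initial law and the transitions of $p$ be the images of those of $p_1$, except that from $*$ it draws a uniform state and a standard Gaussian observation.

Expand (3) in time order. By convexity, conditioning $Q$ on $w_{0:t}$ instead of $h_{0:t}$ can only increase the expectation of term $t$. Let $d_t$ be the corresponding conditional divergence for $(p_1,q_1)$. If $h_t\ne*$, the new term is at most $d_t$. If $h_t=*$, the inequality

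$$\mathrm{KL}(u\|\varphi)\le2\,\mathrm{KL}(u\|v)+\log\int v^2/\varphi$$

bounds it by $2d_t+\log M+C(1+|Fw_t+F'x_t|^2)$. The vector $Fw_t$ has bounded moments, since $|Fw_t|\le|\Omega^{-1/2}w_t|$, and $\log M\le C\Lambda$. The Cauchy–Schwarz inequality and (15) give $\Delta_T(p,q)\le C\varepsilon T+O(1)$. ∎

## 3. FILTERING VARIATIONAL INFERENCE FOR GENERAL PMMS

In (9), $G_0$ and $R$ have the same order because both can be computed. We now compare them directly, and with a sharp constant.

### 3.1. Main result

Suppose that the observations lie in a Borel set $X\subset\mathbb R^d$. Suppose also that $P(y|\omega)$ has a version which is defined for all pasts $\omega$, is positive on $X$, and satisfies the following conditions.

**(A1)** For some $\lambda_0<1$, $|\log P(y|\omega)-\log P(y|\omega')|\le C\lambda_0^n$ whenever $\omega$ and $\omega'$ share their last $n\ge0$ values.

**(A2)** For each $n$, the functions $y_{1:n}\mapsto\log P(y_{1:n}|\omega)$ form a totally bounded family for the uniform distance.

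These conditions hold for every HMM with a finite or compact hidden space and a positive continuous transition density, whatever its emission densities. They also hold for PMMs with a positive continuous transition density on a compact space. In both cases, (A1) is the contraction of the filter in Hilbert's metric [15], and (A2) follows from the Arzelà–Ascoli theorem.

**Proposition 2** *Assume (A1) and (A2). For every $\eta>0$ there is an integer $K$, depending only on $P$ and $\eta$, such that*

$$R(M+K)\le(1+\eta)\,G_0(M)\le(1+\eta)\,R(M)\qquad\text{for all }M\ge1.$$

*In particular, $G_0(M)/R(M)\to1$ whenever $R(M+1)/R(M)\to1$.*

Under the filtering ELBO, random transitions and an encoder with unlimited memory are thus worth no more than a bounded number of deterministic states.

The difficulty is that the encoder can use its memory to correct $h_t$. Without it, the chain may drift to states where it predicts badly, and may stay there. We run the model without its encoder and interrupt it at rate $O(\varepsilon)$, where $\varepsilon$ is its excess loss. A fixed auxiliary predictor then takes over and restarts it. We show that an interruption costs almost nothing beyond what the ELBO already pays.

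### 3.2. Predictive laws

Fix $\lambda\in(\lambda_0,1)$. For laws $s,s'$ of an infinite future, put

$$\rho(s,s')=\sup_{n\ge0}\lambda^{-n}\operatorname*{ess\,sup}_{y}\Big|\log\frac{s(y_{n+1}|y_{1:n})}{s'(y_{n+1}|y_{1:n})}\Big|.$$

Let $S$ be the closed convex hull of the laws $P(\cdot|\omega)$. On $S$, term $n$ is at most $C(\lambda_0/\lambda)^n$ by (A1). Together with (A2), this shows that $S$ is compact.

Write $s(\cdot)$ for the density of the first coordinate under $s$, and $sy\in S$ for the law of the remaining coordinates given that the first is $y$. For each pair $s,s'\in S$, almost everywhere,

$$\Big|\log\frac{s(y)}{s'(y)}\Big|\le\rho(s,s'),\qquad\rho(sy,s'y)\le\lambda\rho(s,s'),\qquad\Big|\log\frac{ds}{ds'}\Big|\le\frac{\rho(s,s')}{1-\lambda}.\tag{16}$$

The exceptional null sets are harmless, because the pair is always chosen before $y$ is drawn.

By (16), all elements of $S$ have mutually bounded densities, so $\mathrm{KL}\le CH^2$ for them and for their marginals. The divergence, whether between full laws or first marginals, is Lipschitz on $S\times S$. Finally, $\mathrm{KL}(s\|s')$ exceeds the divergence between the first $k$ coordinates by at most $C\lambda^k$.

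We use Csiszár's projection theorem [16] in the following form. *If $\mathcal C$ is a nonempty convex set of laws, closed in total variation, and $\pi$ is any law, then some $\pi^*\in\mathcal C$ satisfies*

$$\mathrm{KL}(s\|\pi^*)\le\mathrm{KL}(s\|\pi)\qquad\text{for all }s\in\mathcal C.\tag{17}$$

This is trivial if the right side is always infinite. Our choices below are made in compact sets defined by countably many measurable inequalities, so they can be made measurably.

Fix a small $\theta>0$; the constants $C$ do not depend on it. By compactness, there is $c_\theta\in(0,\theta^2/9]$ such that $\mathrm{KL}(s\|s')\le2c_\theta$ implies $\rho(s,s')\le\theta/2$. Choose an integer $k\ge3/(\theta c_\theta)$ so large that the error $C\lambda^k$ above is at most $k^{-2}$. Set

$$\gamma=k^{-2},\qquad\varepsilon_0=\theta c_\theta/(4k^2).$$

Suppose first that $G_0(M)<\varepsilon\le\varepsilon_0$. Take $p$ and, for arbitrarily large $T$, a filtering encoder $q$ with $\Delta_T\le\varepsilon T$. After time $T$, let the encoder use $\kappa$.

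Let $\mathcal F_t$ be the history up to time $t$, and let $s_t=P(\cdot|x_{\le t})\in S$. Since $\ell=0$, the law of the future observations given $\mathcal F_t$ is $s_t$. Define

$$L_t=\mathrm{KL}\big(s_t(\cdot)\,\|\,p(\cdot|z_t)\big),\qquad I_t=\mathbb E_Q\big[\mathrm{KL}\big(q_{t+1}\,\|\,\kappa(\cdot|z_t,x_{t+1})\big)\,\big|\,\mathcal F_t\big].$$

The chain rule gives

$$\sum_{t<T}\mathbb E_Q(L_t+I_t)\le\varepsilon T.\tag{18}$$

By (17), we can replace each emission density $p(\cdot|z)$ by the first marginal of an element of $S$ without increasing any $L_t$. We do so, keeping $\kappa$ and $Q$ unchanged. Put $H(s,z)=H(s(\cdot),p(\cdot|z))$ and $H_t=H(s_t,z_t)$. Then $H_t^2\le L_t\le CH_t^2$.

Let $D(s,z)$ be the divergence of the first $k$ coordinates of $s$ from $p(x_{1:k}|z_0=z)$. The chain rule and marginalization give, also at stopping times,

$$D(s_t,z_t)\le\mathbb E_Q\Big[\sum_{j=t}^{t+k-1}(L_j+I_j)\,\Big|\,\mathcal F_t\Big].\tag{19}$$

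### 3.3. Running the model without its encoder

Let $\mathbb P_{s,z}$ be the law under which $z_0=z$, the future observations have law $s$, and the latent states are drawn from $\kappa$. Under this law, $s_t$ means $sx_1\cdots x_t$. We define two reasons to stop, and both can be detected from the $z_t$ alone.

**Unsafe moves.** Applying (17) to the first $k$ coordinates, choose $\sigma(z)\in S$ such that

$$\mathrm{KL}(s\|\sigma(z))\le D(s,z)+\gamma\qquad\text{for all }s\in S.$$

We use three terms.

- A pair $(s,z)$ is *good* if $D(s,z)\le c_\theta$.
- It is *matched* if $\rho(s,\sigma(z))\le\theta/(1-\lambda)$ and $H(\sigma(z),z)\le\theta$.
- A move from $z$ to $z'=(h',y)$ is *safe* if $\rho(\sigma(z)y,\sigma(z'))\le\theta$ and $H(\sigma(z'),z')\le\theta$.

Since $\gamma\le c_\theta$, a good pair satisfies $\rho(s,\sigma(z))\le\theta/2$ and $H(\sigma(z),z)\le\sqrt{2c_\theta}+\sqrt{c_\theta}\le\theta$. So it is matched. By (16), a move between good pairs is safe, and a safe move from a matched pair leads to a matched pair. Every matched pair satisfies $H(s,z)\le u_0:=\theta+\theta/(1-\lambda)$.

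After any move from a matched pair, safe or not, the new predictive law belongs to the compact convex set

$$\mathcal C=\Big\{s'\in S:\ \Big|\log\frac{ds'}{d(\sigma(z)y)}\Big|\le\frac{\theta}{(1-\lambda)^2}\Big\}.$$

Project $p(x_{1:k}|z_0=z')$ on the $k$-coordinate marginals of $\mathcal C$. This gives $b(z,z')\in\mathcal C$ such that

$$\mathrm{KL}\big(s'\|b(z,z')\big)\le\min\{D(s',z')+\gamma,\ C\theta^2\}\qquad\text{for all }s'\in\mathcal C.\tag{20}$$

The auxiliary predictor will start from $b$. The first bound in (20) charges its cost to the ELBO, and the second keeps this cost uniformly small.

**An alarm for small losses.** Let $n(u)$ be the least $n\ge0$ with $\lambda^n\operatorname{diam}S\le u/4$. Fix $s^\circ\in S$ and set

$$g(z)=\int_0^{u_0}2u\,\mathbb P_{s^\circ,z}(H_{n(u)}>3u/4)\,du.$$

Changing the initial $s$ changes probabilities by a bounded factor, and changes $H_{n(u)}$ by at most $u/4$ on a given path. Hence, for every $s\in S$,

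$$c\int_0^{u_0}2u\,\mathbb P_{s,z}(H_{n(u)}>u)\,du\le g(z)\le C\int_0^{u_0}2u\,\mathbb P_{s,z}(H_{n(u)}>u/2)\,du.\tag{21}$$

For any event $E$, the inequality $H^2\le\mathrm{KL}$ implies $\pi(E)\le2\pi'(E)+2\,\mathrm{KL}(\pi'\|\pi)$. Over $n$ steps, the divergence of $Q(\cdot|\mathcal F_t)$ from $\mathbb P_{s_t,z_t}$ is $\mathbb E_Q[I_t+\dots+I_{t+n-1}|\mathcal F_t]$. With (18) and (21), this yields

$$\sum_{t<T}\mathbb E_Q\,g(z_t)\le C\sum_{t<T}\mathbb E_QH_t^2+C(1+\varepsilon T)\int_0^{u_0}u\,n(u)\,du\le C\varepsilon T+O(1).\tag{22}$$

**Runs.** A *run* starts from a matched pair. During the move from time $t$ to time $t+1$, an alarm rings with probability $(g(z_t)+\varepsilon)/\theta$, using an independent coin. This probability is at most one because $g\le u_0^2$ and $\theta$ is small. The run ends at $\tau=t+1$ at the first alarm or unsafe move. Its cost is

$$W=\sum_{t<\tau}L_t+\mathrm{KL}\big(s_\tau\|b(z_{\tau-1},z_\tau)\big).$$

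Let $w(s,z)=\mathbb E_{s,z}W$ and $m(s,z)=\mathbb E_{s,z}\tau$.

At most one alarm rings during a run, so $\mathbb E_{s,z}\sum_{t<\tau}g(z_t)\le\theta$. Also $H_t\le u_0$ for $t<\tau$. Write $H_t^2=\int 2u\,\mathbf 1\{H_t>u\}\,du$, and separate the first $n(u)$ times from the others. The Markov property of $(s_t,z_t)$ and (21) give

$$\mathbb E_{s,z}\sum_{t<\tau}H_t^2\le\int_0^{u_0}2u\,n(u)\,du+C\,\mathbb E_{s,z}\sum_{t<\tau}g(z_t)\le C\theta.$$

With (20), we get $w\le C\theta$ at every matched pair. So at any time in a run, the conditional expectation of the remaining cost is at most $C\theta$. The inequality $(\sum_ta_t)^2\le2\sum_ta_t\sum_{j\ge t}a_j$ for nonnegative terms then gives

$$w\le C\theta,\qquad\mathbb E_{s,z}W^2\le C\theta\,w.\tag{23}$$

### 3.4. Comparison with the ELBO

Let $Q'$ be another law for a run started at $(s,z)$, and let $J$ be its divergence from the law of the run under $\mathbb P_{s,z}$. We use the variational inequality $\mathbb E_{Q'}Z\le J+\log\mathbb E_{s,z}e^Z$ twice.

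With $Z=-W/\sqrt\theta$ and (23), it gives

$$\mathbb E_{Q'}W+\sqrt\theta J\ge\sqrt\theta\,\big(1-\mathbb E_{s,z}e^{-W/\sqrt\theta}\big)\ge(1-C\sqrt\theta)\,w.\tag{24}$$

Next, let $\alpha=\varepsilon/\sqrt\theta$. The alarm probability is at least $\varepsilon/\theta$. Comparison with a geometric variable shows that $\mathbb E_{s,z}[e^{\alpha(\tau-t)}|\mathcal F_t]\le(1-\sqrt\theta)^{-1}$ on $\{t<\tau\}$. Since $e^{\alpha\tau}-1\le\alpha\sum_{t<\tau}e^{\alpha(\tau-t)}$, the choice $Z=\alpha\tau$ gives

$$\mathbb E_{Q'}\tau-\frac{\sqrt\theta}{\varepsilon}J\le\frac m{1-\sqrt\theta}.\tag{25}$$

Now add the alarm coins to $Q$ and cut its path into runs. The first run starts at the first time when $(s_t,z_t)$ is good. After each run, skip $k$ steps, and start the next run at the first good time from then on. Keep the runs which start before $T$, and let $N$ be their expected number.

By (18) and (19), the expected number of times $t\le T$ which are not good is at most $k\varepsilon T/c_\theta+O(1)$. Each unsafe move is adjacent to such a time. Counting the alarms with (22), we obtain

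$$N\le3k\varepsilon T/c_\theta+O(1),\qquad\text{hence}\qquad\gamma N\le\theta\varepsilon T+O(1).$$

In the following sums over runs, $J$ refers to the conditional law of each run under $Q$, given the history at its start:

$$\mathbb E_Q\sum W\le(1+\theta)\varepsilon T+O(1),\qquad\mathbb E_Q\sum J\le\varepsilon T,\qquad\mathbb E_Q\sum\tau\ge(1-\theta)T-O(1).\tag{26}$$

For the first bound, (20) and (19) charge the terminal cost of a run, up to $\gamma$, to the $k$ skipped steps which follow it. No step is charged twice, and the steps after $T$ contribute $O(1)$. The second bound holds because $J$ is the conditional expectation of the sum of the $I_t$ over the run. For the third, the expected number of times which are skipped or not good is at most $4k^2\varepsilon T/c_\theta+O(1)$, and $\varepsilon\le\varepsilon_0$.

Sum (24) and (25) over the runs. By (26),

$$\mathbb E_Q\sum(w+\gamma)\le(1+C\sqrt\theta)\varepsilon T+O(1),\qquad\mathbb E_Q\sum m\ge(1-C\sqrt\theta)T-O(1).$$

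Taking $T$ large, we find a single good pair $(s^*,z^*)$, with $s^*$ in the support of the stationary law of $s_t$, such that

$$w(s^*,z^*)+\gamma<(1+C\sqrt\theta)\,\varepsilon\,m(s^*,z^*).\tag{27}$$

The encoder plays no further role.

### 3.5. Construction of the RNN

**Removing the random draws.** The idea of extracting randomness from a continuous observation goes back to [17]. Generate the alarm and $h_{t+1}$ from one uniform variable $U\in[0,1)$. To do so, cut $[0,1)$ into intervals depending on $(z_t,x_{t+1})$, in such a way that $U<\varepsilon/\theta$ forces an alarm. Then replace $U$ by the fractional part of $j$ times the first coordinate of $x_{t+1}$.

Under $s^*$, each vector $x_{1:n}$ has a density. A given sequence of outcomes occurs when these $n$ fractional parts fall in a box whose endpoints are measurable functions of $x_{1:n}$. Approximate the endpoints by simple functions. The Riemann–Lebesgue lemma then shows that, as $j\to\infty$, the expectation of any bounded function of $x_{1:n}$ and of the outcomes converges to its former value.

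For large $j$, the conditional probability of an alarm is at least $c\varepsilon/\theta$, since every $s\in S$ dominates $cs^\circ$. Thus $\tau$ has uniformly geometric tails, and $W\le C(\tau+1)$. So $w(s^*,z^*)$ and $m(s^*,z^*)$ converge. We fix $j$ such that (27) and $w\le1$ hold for the deterministic run.

**The auxiliary predictor.** Let $S_\delta$ be a finite $\delta$-net of $S$. In state $a\in S_\delta$, the auxiliary predictor emits $a(\cdot)$, reads $y$, and moves to a nearest point of $S_\delta$ to $ay$. Suppose that it starts from a nearest point to $b$ while the true law of the future is $s$. By (16), its state $a_i$ stays within $\delta/(1-\lambda)$ of $by_1\cdots y_i$. By the chain rule, its expected total excess loss before any stopping time $\tau'$ is at most

$$\mathrm{KL}(s\|b)+C\delta\,\mathbb E\tau'.\tag{28}$$

Let $r>0$. Take $\delta\le(1-\lambda)r$, and $i_0\ge1$ with $\lambda^{i_0}\operatorname{diam}S\le r$. Then $\rho(a_i,s_i)\le2r$ for $i\ge i_0$. Let $\tau'$ be the first $i\ge i_0$ with $\rho(a_i,s^*)\le4r$. At that time, $\rho(s_{\tau'},s^*)\le6r$.

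We claim that $\mathbb E\tau'\le C_r$, where $C_r$ depends only on $P$ and $r$. By compactness, every ball of radius $r$ centered in the support of the law of $s_t$ has stationary probability at least some $\beta_r>0$. By (16), from any initial law $s$, the event $\rho(s_{i_0},s^*)\le2r$ has probability at least $c\beta_r$. This event forces a stop. Repeating the argument every $i_0$ steps proves the claim.

**Assembly.** The RNN has three kinds of states:

- the $M$ original states;
- the auxiliary states, with a counter capped at $i_0$;
- one launch state, which emits and moves as $z^*$ does, whatever the current observation.

Thus $K=|S_\delta|(i_0+1)+1$. From the launch state, the RNN performs a deterministic run. When the run ends, it starts the auxiliary predictor from $b(z_{\tau-1},z_\tau)$. At time $\tau'$ it returns to the launch state. Every update is a function of the current state, $x_t$ and $x_{t+1}$. We initialize the RNN in an auxiliary state.

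At each launch, the true law $s$ is within $6r$ of $s^*$. By (16), replacing $s^*$ by $s$ changes probabilities by a factor at most $e^{Cr}$, and changes $W$ on a given path by at most $Cr$. By (28), the expected excess loss of a whole cycle is at most

$$e^{Cr}\big(w(s^*,z^*)+Cr\big)+C\delta C_r,$$

and its expected length is at least $e^{-Cr}m(s^*,z^*)$. Choose $r$, and then $\delta$, so that the displayed quantity is at most $w(s^*,z^*)+\gamma$ and $e^{Cr}\le1+\theta$. Since $w\le1$, these choices depend only on $P$ and $\theta$.

By (27), the conditional expected excess loss of each cycle is at most $(1+C\sqrt\theta)\varepsilon$ times its conditional expected length. Sum over the cycles which start before a time $T$. The initial phase and the expected overshoot contribute $O(1)$. Therefore

$$R(M+K)\le(1+C\sqrt\theta)\,\varepsilon.$$

Choose $\theta$ with $C\sqrt\theta\le\eta$, and let $\varepsilon$ decrease to $G_0(M)$. This proves Proposition 2 when $G_0(M)<\varepsilon_0$.

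Finally, we may also require $C\delta\le\varepsilon_0$ in (28). The auxiliary predictor alone then gives $R(K)\le\varepsilon_0$, which settles the case $G_0(M)\ge\varepsilon_0$. ∎

The finiteness of the latent space and the continuity of the observations served only to remove the random draws. For $h_t\in\mathbb R^m$, or for discrete observations satisfying (A1), the same bound is attained by a predictor with random updates. It uses the model's own kernel $\kappa$, $K$ additional states, and no encoder.

## 4. CONSEQUENCE FOR THE TRAINED MODEL

A loose bound could still select a good model. We now show that this does not occur, by an elementary argument which needs neither (A1) nor (A2).

Consider a stationary filtering encoder, that is, a stationary law $Q$ of $(h_t,x_t)_{t\in\mathbb Z}$ with marginal $P$, under which $h_{\le0}$ and $x_{>0}$ are independent given $x_{\le0}$. The ELBO per step depends on $p$ only through $\mathbb E_Q\log p(z_1|z_0)$. It is therefore maximized by $p_Q(z_1|z_0)=Q(z_1|z_0)$, which we start from its invariant law $Q(z_0)$. Write $\mathsf h$ for the differential entropy rate of the observations. Assume that $\mathsf h(P)$ and the entropy of $x_0$ are finite.

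**Proposition 3** *For every stationary filtering encoder with $M$ states,*

$$\mathsf h(p_Q)\ge\mathsf h(P)+L,\qquad L=\mathbb E_Q\,\mathrm{KL}\big(P(x_1|x_{\le0})\,\|\,p_Q(x_1|z_0)\big).\tag{29}$$

*We have $L>0$ unless, given $x_0$, the law $P(x_1|x_{\le0})$ takes at most $M$ values almost surely. For the data (6), $L\ge cM^{-2}$.*

The trained model is thus too random. For example, take a two-state HMM whose transition matrix is positive with distinct rows, and whose emissions are $\mathcal N(\pm1,1)$. Its predictive law has no atom given $x_0$. It is an exact two-state PMM, yet no $p_Q$ reproduces it, however large $M$ is.

*Proof.* Under $p_Q$, $x_1$ is independent of $x_{<0}$ given $z_0$. So $\mathsf h(p_Q)$ is at least the entropy of $x_1$ given $z_0$. This conditional entropy is the same under $Q$. There it equals $\mathsf h(P)+L$, because $h_0$ and $x_1$ are independent given $x_{\le0}$.

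If $L=0$, then $P(\cdot|x_{\le0})=p_Q(\cdot|h_0,x_0)$ almost surely, which proves the second claim.

For the data (6), we may assume that $L$ is small. As in section 2.1, with probability at least $1/2$, $F\mu_0$ lies in one of $M$ sets of diameter at most $C\sqrt L$ determined by $x_0$. Given $x_0$, some coordinate of $F\mu_0$ is Gaussian with a fixed positive variance. Hence $M\sqrt L\ge c$. ∎

## 5. CONCLUSIONS

Random latent states can reduce the size of a generative model exponentially. For data with a stable and compact filter, the filtering ELBO retains essentially none of their advantage: its optimum is that of a deterministic RNN, up to a factor $1+\eta$ and a bounded number of states. For Gaussian data, a look-ahead of order $\log(1/\varepsilon)$ restores the full gain.

These statements concern population optima and the number of latent states. They do not bound the size of the networks which compute the transitions, and $K$ may be large. Two questions remain open. The first is the exact logarithmic factor in (8) for intermediate look-aheads. The second is whether the factor $1+\eta$ extends to Gaussian data, which do not satisfy (A1) and for which we have matched $G_0$ and $R$ only up to a constant.
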